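# Derivative-Free Importance Sampling With and Without Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, from function values alone, of a function on $\mathbb R^n$ with coordinate-wise smoothness constants $L_1,\dots,L_n$ and initial gap at most $\Delta$. Bibi et al. showed that a three-point method tuned to these constants reduces the $\ell_1$-norm of the gradient to $\epsilon$ in $O(\Delta(\sum_i\sqrt{L_i})^2/\epsilon^2)$ iterations. We improve their theorem in two ways. First, the constants need not be known: three-point steps along heavy-tailed directions attain the same bound, with no logarithmic loss and no dependence on $n$. This extends to every $\ell_p$-norm with $p<2$, and is impossible for $p>2$. Second, when the constants are known, a budget of the same order controls the weak fourth moment of the normalized partial derivatives, instead of the first moment. Matching lower bounds then determine the dimension-free complexity for every finite $p\ge1$.

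## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is differentiable, possibly non-convex, and has a global minimizer $x_*$. We use the smoothness condition of Bibi et al. (2020).

**Assumption 1.** There are $L_1,\dots,L_n>0$ such that, for all $x\in\mathbb R^n$, $t\in\mathbb R$ and $i$,
$$f(x+te_i)\le f(x)+t\,\nabla_if(x)+\tfrac{L_i}{2}t^2 .$$

The condition is one-sided and contains no bound on mixed derivatives.

**DFO.** In derivative-free optimization (DFO), a method learns about $f$ only by evaluating it. The field goes back to direct search (Hooke and Jeeves 1961), and complexity bounds for random directions were developed by Nesterov and Spokoiny (2017). The stochastic three points method (`STP`) of Bergou, Gorbunov and Richtárik (2020) draws a direction $s_k$ and keeps the best of $x_k$ and $x_k\pm\alpha_ks_k$.

Bibi et al. (2020) introduced `STP`$_{\rm IS}$, which samples coordinate $i$ with probability proportional to $\sqrt{L_i}$ and scales its step by $1/\sqrt{L_i}$. Their Theorem 1 gives $\min_k\mathbb E\|\nabla f(x_k)\|_1\le\epsilon$ after
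$$\frac{4\sqrt2\,(f(x_0)-f(x_*))\left(\sum_i\sqrt{L_i}\right)^2}{\epsilon^2}\tag{2}$$
iterations. Uniform sampling has $n^2\max_iL_i$ in place of the squared sum. The method needs all $n$ constants, as does its momentum variant (Gorbunov et al. 2020). In their control experiments, Bibi et al. estimate the constants from a fitted neural network.

Later work gives dimension-free bounds for Gaussian directions when the Hessian has small trace (Malladi et al. 2023). Peng, Tang and Jia (2026) prove such a bound for `STP`, with a matching lower bound in high dimension. These results use the Euclidean norm. Even for convex quadratics, converting them to the $\ell_1$-norm gives the factor $n\sum_iL_i$. Xia and Yuan (2026) settle the Euclidean problem in high dimension under ordinary smoothness.

**Notation.** We write $r_0=f(x_0)-f(x_*)$, and $\Delta\ge r_0$ is a known positive bound. For $1\le p<\infty$,
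$$\mathcal L_p=\Big(\sum_iL_i^{p/2}\Big)^{2/p},\qquad T_p=\frac{\mathcal L_p\Delta}{\epsilon^2},\qquad h_i(x)=\frac{\nabla_if(x)}{\sqrt{L_i}} .$$
Thus (2) is $O(T_1)$. For a probability vector $w$, the symbol $w\{\cdot\}$ denotes the weight of a set of indices. Euler's number is $\mathrm e$. The constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$.

> **Algorithm 1: Three Points Method with Heavy Tails (`STP`$_{\rm HT}$)**
>
> **Initialization.** Choose $x_0$, an exponent $p\in[1,2)$ and stepsizes $\alpha_k>0$.
>
> **For** $k=0,1,2,\dots$
> 1. Draw independent standard exponential variables $E_1,\dots,E_n$ and uniform signs $\sigma_1,\dots,\sigma_n$.
> 2. Set $s_k=(\sigma_iE_i^{-1/p})_{i=1}^n$.
> 3. Let $x_{k+1}$ be a point of smallest value among $x_k$ and $x_k\pm\alpha_ks_k$.

## 2 Paper Overview and Contributions

We ask whether the constants $L_i$ must be known to obtain (2), and how much more can be obtained when they are known.

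### 2.1 Heavy-tailed directions

Algorithm 1 uses the same distribution for every objective and only compares function values. To see why it works, take $p=1$. The largest of the terms $|\nabla_if(x)|/E_i$ has the law of $\|\nabla f(x)\|_1/E_1$. Meanwhile, the curvature term $\sum_iL_i/E_i^2$ is $O(\mathcal L_1)$ with constant probability. Both quantities in (2) therefore arise without being estimated.

The first fact is max-stability, which we borrow from streaming algorithms (Andoni 2017; see also Indyk 2006 and Andoni, Krauthgamer and Onak 2011). Heavy-tailed steps are also an old device in global optimization (Szu and Hartley 1987; Yao, Liu and Lin 1999). To our knowledge, their ability to replace importance sampling has not been proved before.

### 2.2 Pooled directions

When the $L_i$ are known, we test pools of coordinates in order to find rare large values of $h_i$. Pooling, random signs and bisection come from group testing and sparse recovery (Dorfman 1943; Charikar, Chen and Farach-Colton 2002; Indyk, Price and Woodruff 2011). Sparse recovery has been used in DFO under sparsity assumptions on the gradient (Cai et al. 2021; Qiu and Tong 2024). We need only Assumption 1.

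### 2.3 Complexity bounds

Table 1 collects the results. Its first column of bounds comes from the standard analysis of coordinate sampling (Nesterov 2012). With probabilities $w$, that analysis bounds $\mathbb E\sum_iw_ih_i^2$ by $O(\Delta/N)$ after $N$ steps. One then applies Jensen's inequality for $p\le2$, or $h_i^2\le2\Delta$ for $p>2$.

| Norm | Coordinate sampling, $L_i$ known | $L_i$ unknown [NEW] | $L_i$ known [NEW] |
|---|---|---|---|
| $1\le p<2$ | $O(T_p)$ | $O(T_p)$ | $\Theta(T_p)$ |
| $p=2$ | $O(T_2)$ | $O(T_2\ln n)$ | $\Theta(T_2)$ |
| $2<p<4$ | $O(\min\{T_2,T_p^{p/2}\})$ | $\Omega(n^{1/2-1/p})$ | $\Theta(T_p)$ |
| $p=4$ | $O(\min\{T_2,T_4^{2}\})$ | $\Omega(n^{1/4})$ | $\Theta(T_4\sqrt{\ln T_4})$ |
| $4<p<\infty$ | $O(\min\{T_2,T_p^{p/2}\})$ | $\Omega(n^{1/2-1/p})$ | $\Theta(T_p^{p/4})$ |
| Theorems | | 1 and 5 | 2 and 4 |

*Table 1: Evaluations needed for $\|\nabla f\|_p\le\epsilon$, for $T_p$ above a constant. Hidden constants depend only on $p$. The last column is the worst case over all $n$ and all $(L_i)$ with the given value of $T_p$.*

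## 3 Non-Convex Case

We begin with the method that does not know the constants. Proofs are in the appendix. For $p<2$, put $\Lambda_p=\frac{p}{2-p}\mathcal L_p$, so that $\Lambda_1=(\sum_i\sqrt{L_i})^2$.

**Theorem 1.** Let Assumption 1 hold and let $1\le p<2$. Run Algorithm 1 with $\alpha_k=\frac{8\mathrm e\Delta}{\epsilon(k+1)}$. If
$$K\ge\frac{32\mathrm e\,\Lambda_p\Delta}{\epsilon^2},\tag{3}$$
then $\min_{k\le K}\mathbb E\|\nabla f(x_k)\|_p\le\epsilon$. With the constant stepsize $\alpha_k=\epsilon/(2\Lambda_p)$, the same conclusion holds for $K\ge8\mathrm e\Lambda_pr_0/\epsilon^2$.

The proof bounds an explicit weighted average over $k$, so the guarantee also holds at a randomly selected iterate.

**Importance sampling.** For $p=1$, bound (3) has the order of (2), although neither the directions nor the stepsizes involve any smoothness constant. For example, if $L_i=i^{-3}$, then $\Lambda_1<7$ in every dimension, while $n\sum_iL_i\ge n$ and $n^2\max_iL_i=n^2$.

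Estimating the constants one coordinate at a time cannot give such a result. It takes $\Omega(n)$ evaluations just to find the relevant coordinate of $\frac12(x_i-1)^2$ when $i$ is unknown.

For the Euclidean norm and $n\ge3$, choose $2/p=1+1/\ln n$. Then $\|\nabla f\|_2\le\|\nabla f\|_p$ and $\Lambda_p\le\mathrm e\,\mathcal L_2\ln n$, which gives the corresponding entry of Table 1.

**Known constants.** We now strengthen the conclusion. For a probability vector $w$, define the weak fourth moment
$$\Phi_w(x)=\sup_{v>0}\;v\cdot w\{i:|h_i(x)|\ge v\}^{1/4}.$$
Algorithm 2 is written in the variables $\sqrt{L_i}\,x_i$, in which every constant equals one and $\nabla f=h$.

> **Algorithm 2: Three Points Method with Pooling (`STP`$_{\rm P}$)**
>
> **Initialization.** Choose $x_0$, $w$ and an integer $N\ge1$. Set $\eta=\sqrt{\Delta/N}$, $J=\lceil\log_2N\rceil$, $\zeta=1/(100nN)$ and $t=\eta\zeta^8$.
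>
> **Search$(z,\ell)$.** Set $m=2^\ell$, $\alpha=\eta\sqrt m$ and $s=\max\{1,2^{-15}m\}$.
> 1. For $\tau=1,\dots,4m^2$, independently draw $I_\tau\sim w$ and a uniform sign $\sigma_\tau$. Split these positions into consecutive pools of size $s$.
> 2. Test each pool $Q$. It *passes* if $|f(z+t\sum_{\tau\in Q}\sigma_\tau e_{I_\tau})-f(z)|\ge t\alpha/2$.
> 3. Recursively test both halves of each passing pool. For a passing singleton $\{\tau\}$, evaluate the trial points $z\pm\alpha e_{I_\tau}$.
> 4. Stop after at most $2^{23}m$ evaluations. The search *succeeds* if some trial point has value at most $f(z)-\alpha^2/2$.
>
> **For** $k=0,1,2,\dots$
> 1. Draw $z$ uniformly from $x_k+[-\eta\zeta,\eta\zeta]^n$ and evaluate $f(z)$.
> 2. In round $\rho=0,\dots,J$, perform batch $(\ell,j)$ for all $\ell,j\ge0$ with $\ell+j=\rho$. The batch consists of $\nu_j=384(j+1)^5$ independent runs of Search$(z,\ell)$. It *fires* if the fraction of successes is at least $\vartheta_j=\frac12-\frac1{4(j+1)}$.
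> 3. After the first round in which a batch fires, let $x_{k+1}$ be the best trial point of that round and end the iteration. If no batch fires in any round, **return** $\hat x=z$.

**Theorem 2.** Let Assumption 1 hold. For every probability vector $w$, Algorithm 2 terminates, uses at most $CN$ evaluations in expectation, and satisfies
$$\mathbb E\,\Phi_w(\hat x)^2\le\frac{13\Delta}{N}.\tag{4}$$
In particular, the choice $w_i=(L_i/\mathcal L_p)^{p/2}$ gives
$$\mathbb E\|\nabla f(\hat x)\|_p^2\le C_p\,\mathcal L_p\Delta\,\omega_p(N),\qquad
\omega_p(N)=\begin{cases}1/N,&1\le p<4,\\ \sqrt{\ln(\mathrm eN)}/N,&p=4,\\ N^{-4/p},&4<p<\infty.\end{cases}\tag{5}$$

For $w_i\propto\sqrt{L_i}$, the theorem of Bibi et al. bounds the first moment $\sum_iw_i|h_i|$, which is at most $\frac43\Phi_w$. A first-moment bound allows weight of order $\lambda^{-1}$ on the coordinates with $|h_i|\ge\lambda\eta$. A second-moment bound allows $\lambda^{-2}$, and (4) allows only $\lambda^{-4}$. For equal constants and $2<p<4$, the cost $T_p$ is smaller than $T_2$ by the factor $n^{1-2/p}$.

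By Markov's inequality, these guarantees also hold with a fixed budget and success probability $3/4$, at a constant-factor cost. Unlike Algorithm 1, Algorithm 2 has very large constants and needs accurate function values. Its purpose is to identify the optimal rates.

## 4 Convex Case

Algorithm 1 also dispenses with the constants when $f$ is convex. Let $q$ be the exponent conjugate to $p$.

**Assumption 2.** The function $f$ is convex, and $\|x-x_*\|_q\le R_0$ whenever $f(x)\le f(x_0)$.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $1\le p<2$. Run Algorithm 1 with $\alpha_k=4\mathrm eR_0/(k+2)$. If
$$k\ge\frac{8\mathrm e\,\Lambda_pR_0^2}{\epsilon},$$
then $\mathbb E[f(x_k)-f(x_*)]\le\epsilon$.

For $p=1$, this replaces the factor $n\sum_iL_i$ in Theorem 3 of Bibi et al. by $(\sum_i\sqrt{L_i})^2$. With known constants and partial derivatives, that order already follows from Nesterov (2012). Accelerated methods have a better dependence on $\epsilon$, but they use the individual constants (Allen-Zhu et al. 2016) or carry a factor $n$ (Lobanov 2026).

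## 5 Lower Bounds

A *method with budget $N$* is any measurable randomized procedure that makes at most $N$ exact evaluations at adaptively chosen points and returns an arbitrary point $\hat x$. We take $x_0=0$. The hard functions are convex, and each $\nabla_if$ is $L_i$-Lipschitz along $e_i$.

**Theorem 4.** There is an absolute $c>0$ with the following property. Fix $\Delta>0$, constants $L_i>0$, an integer $N\ge1$ and $\bar\lambda\in[1,\sqrt N]$. Let $w$ be a probability vector with $\max_iw_i\le c/(N\bar\lambda^2)$. For every method with budget $N$ that knows these data, there is an $f$ satisfying Assumption 1 and $r_0\le\Delta$ such that, with probability at least $3/4$,
$$w\Big\{i:|h_i(\hat x)|\ge c\lambda\sqrt{\Delta/N}\Big\}\ge c\lambda^{-4}\qquad\text{for all }\lambda\in[1,\bar\lambda].\tag{6}$$

Take $w_i=(L_i/\mathcal L_p)^{p/2}$. With $\bar\lambda=1$, we obtain $\|\nabla f(\hat x)\|_p^2\ge c_p\mathcal L_p\Delta/N$. In particular, Theorem 1 with $p=1$ is optimal for every profile with $\sum_i\sqrt{L_i}\ge CN\max_i\sqrt{L_i}$, even among methods that know the profile.

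With equal constants, $n\ge CN^2$ and $\bar\lambda=\sqrt N$, integrating (6) gives $\|\nabla f(\hat x)\|_p^2\ge c_p\mathcal L_p\Delta\,\omega_p(N)$. This matches all three cases of (5), including the logarithm.

The last result shows that Theorem 1 cannot be extended beyond $p=2$.

**Theorem 5.** Let $2<p<\infty$, $\mathcal L,\Delta>0$ and $1\le N\le n^{1/2-1/p}/200$. For every method with budget $N$ that is given only $p,n,\mathcal L,\Delta$, there are constants $L_i$ with $\mathcal L_p\le\mathcal L$, and an $f$ satisfying Assumption 1 and $r_0\le\Delta$, such that
$$\mathbb P\Big(\|\nabla f(\hat x)\|_p\ge c_p\sqrt{\mathcal L\Delta}\Big)\ge\tfrac34 .$$

At a fixed fraction of this accuracy, $T_p$ is bounded. A method that knows the $L_i$ therefore needs only $C_p$ evaluations.

## 6 Conclusion

Knowledge of the coordinate Lipschitz constants does not affect the order of the dimension-free complexity for $p<2$. In particular, the bound of Bibi et al. holds without importance sampling. For $p>2$, such knowledge is necessary for any dimension-free bound, and it preserves the rate $T_p$ exactly for $p<4$. Our lower bounds require high dimension. We do not determine the complexity for fixed $n$ as $\epsilon\to0$, or whether the factor $\ln n$ at $p=2$ can be removed under Assumption 1.

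# Appendix

## A Preliminaries

Theorems 1 and 3 follow from one descent inequality.

**Lemma 1.** Under Assumption 1, Algorithm 1 satisfies
$$\mathbb E[f(x_{k+1})\mid x_k]\le f(x_k)-\frac1{2\mathrm e}\Big(\alpha_k\|\nabla f(x_k)\|_p-\alpha_k^2\Lambda_p\Big).$$

*Proof.* Fix $x=x_k$ and write $\alpha=\alpha_k$ and $g=\nabla f(x)$. The method is monotone, so we may assume $g\ne0$. Put
$$M=\max_i|g_i|E_i^{-1/p},\qquad V=\sum_iL_iE_i^{-2/p}.$$

Condition on $E$, and let $i_*$ attain $M$. Exactly one of $\pm s_k$ has $i_*$th sign opposite to that of $g_{i_*}$. The other signs of that direction are independent and uniform. Move along it one coordinate at a time, starting with $i_*$, and apply Assumption 1 to each move. The first linear term is $-\alpha M$. Each later linear term has mean zero, because its sign is independent of the point reached so far. Hence
$$\mathbb E[f(x_{k+1})\mid E]\le f(x)-\alpha M+\tfrac{\alpha^2}2V.\tag{7}$$

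Let $w_i=(L_i/\mathcal L_p)^{p/2}$, so that $\sum_iw_i=1$. The event $\mathcal E=\{E_i\ge w_i\text{ for all }i\}$ has probability $1/\mathrm e$. Given $\mathcal E$, we have $E_i=w_i+E_i'$ with independent standard exponentials $E_i'$. Their density is at most one, so
$$\mathbb E[V\mid\mathcal E]\le\mathcal L_p\sum_i\int_0^\infty\Big(\frac{w_i}{w_i+u}\Big)^{2/p}du=\Lambda_p .$$

Next let $\gamma_i=|g_i|^p/\|g\|_p^p$ and $Y=\min_{\gamma_i>0}E_i/\gamma_i$, so that $M=\|g\|_pY^{-1/p}$. Let $I$ minimize $E_i'/\gamma_i$. This minimum is standard exponential, and $I=i$ with probability $\gamma_i$. Therefore
$$\mathbb E[Y\mid\mathcal E]\le\mathbb E\Big[\frac{E_I'+w_I}{\gamma_I}\,\Big|\,\mathcal E\Big]=1+\sum_{\gamma_i>0}w_i\le2 .$$
Jensen's inequality gives $\mathbb E[M\mid\mathcal E]\ge2^{-1/p}\|g\|_p\ge\|g\|_p/2$. To finish, use (7) on $\mathcal E$ and monotonicity on its complement. ∎

## B Non-Convex Case

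### Proof of Theorem 1

Summing Lemma 1 over $k=k_0,\dots,K$ gives
$$\frac{\sum_k\alpha_k\,\mathbb E\|\nabla f(x_k)\|_p}{\sum_k\alpha_k}\le\frac{2\mathrm e\,r_0}{\sum_k\alpha_k}+\Lambda_p\max_k\alpha_k .$$
For the decreasing stepsizes, take $k_0=\lfloor K/2\rfloor$. Then $\sum_k\alpha_k\ge4\mathrm e\Delta/\epsilon$ and $\max_k\alpha_k\le16\mathrm e\Delta/(\epsilon(K+1))$. By (3), both terms on the right are at most $\epsilon/2$. For the constant stepsize, the same holds with $k_0=0$. ∎

### Proof of Theorem 2

We work in the rescaled variables, where $L_i=1$ and $h=\nabla f$. Put $G=3\sqrt\Delta=3\eta\sqrt N$, and note that $N\le2^J\le2N$.

Call $z$ *regular* if
$$\Big|\frac{f(z+tu)-f(z)}t-\langle h(z),u\rangle\Big|\le\frac\eta4\qquad\text{whenever }\|u\|_1\le2N .$$
Every pool direction has $\ell_1$-norm at most $2N$. The random shift in Algorithm 2 provides regularity even though Assumption 1 is one-sided.

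**Lemma 2.** Suppose $f(x_k)\le f(x_0)$. Then $\|h(z)\|_\infty\le G$ and $f(z)\le f(x_k)+\eta^2/4$. Moreover, $z$ is regular with probability at least $1-1/(45N^2)$.

*Proof.* Let $\Gamma=\sqrt{2(f-f(x_*))}$. Assumption 1 with step $-h_i(y)$ gives $|h_i(y)|\le\Gamma(y)$. Applying it again gives $\Gamma(y+re_i)\le\Gamma(y)+|r|$, so $\Gamma$ is 1-Lipschitz for the $\ell_1$-norm.

All points used below lie in the $\ell_1$-ball of radius $\eta$ around $x_k$. On this ball $\Gamma\le G$, and $f$ is $G$-Lipschitz for the $\ell_1$-norm. The first two claims follow, since $Gn\eta\zeta\le\eta^2/4$.

Let $\delta=\eta\zeta^5$ and $D_i(y)=(f(y+\delta e_i)-f(y))/\delta$. Assumption 1 with steps $\pm\delta$ gives
$$D_i(y)-\delta/2\le h_i(y)\le D_i(y-\delta e_i)+\delta/2 .$$
Let $\kappa_i(y)\ge0$ be the length of this interval. Its endpoints are $(2G/\delta)$-Lipschitz, so for $\|v\|_1\le2Nt$,
$$|h_i(z+v)-h_i(z)|\le\kappa_i(z)+2G\|v\|_1/\delta .\tag{8}$$

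When $D_i(z-\delta e_i)-D_i(z)$ is integrated over $z_i$, only two boundary intervals of length $\delta$ remain. Since $|D_i|\le G$,
$$\mathbb E\kappa_i(z)\le\delta+\frac{G\delta}{\eta\zeta}\le2G\zeta^4 .$$
By Markov's inequality, $\max_i\kappa_i(z)\le\eta/(16N)$ except with probability at most $96nN^{3/2}\zeta^4\le1/(45N^2)$. When this bound holds, (8) and the mean value theorem bound the finite-difference error by
$$2N\Big(\frac{\eta}{16N}+4GN\zeta^3\Big)\le\frac\eta4 .\qquad∎$$

Call level $\ell$ *crowded* at $z$ if $w\{i:h_i(z)^2\ge2^\ell\eta^2\}\ge4^{-\ell}$.

**Lemma 3.** If $z$ is regular and its smallest crowded level is $\ell\le J$, then Search$(z,\ell)$ succeeds with probability at least $3/4$.

*Proof.* Put $X_\tau=\sigma_\tau h_{I_\tau}(z)$, and call $\tau$ *heavy* if $|X_\tau|\ge\alpha$. By minimality of $\ell$, this has probability $\theta\in[m^{-2},4m^{-2}]$. The expected number of heavy positions is therefore between 4 and 16.

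The variables $Y_\tau=X_\tau\mathbf 1\{|X_\tau|<\alpha\}$ are independent and symmetric. No lower level is crowded, so
$$\mathbb EY_\tau^2\le\eta^2\Big(1+\sum_{j<\ell}2^{j+1}4^{-j}\Big)\le5\eta^2,\qquad\mathbb EY_\tau^4\le(1+4\ell)\eta^4 .$$

Consider all pools obtainable by repeated halving. There are three bad events.

(i) *No position is heavy.* This has probability at most $\mathrm e^{-4}$.

(ii) *Some heavy $\tau$ lies in a pool $Q$ with $|\sum_{\tau'\in Q\setminus\{\tau\}}X_{\tau'}|>\alpha/4$.* This requires $s>1$, and hence $s=2^{-15}m$. Given that $\tau$ is heavy, its initial pool contains another heavy position with probability at most $s\theta$. Otherwise the relevant sums are sums of the $Y_{\tau'}$. Chebyshev's inequality and a union bound show that (ii) has probability at most
$$16\Big(s\theta+\sum_{Q\ni\tau}\frac{80|Q|}m\Big)\le16\cdot164\cdot2^{-15}<0.09 .$$

(iii) *The full search needs more than $2^{23}m$ evaluations.* It needs at most $4m^2/s+2P$, where $P$ counts the passing pools. By regularity, a passing pool without a heavy position has $|\sum_QY_\tau|\ge\alpha/4$. Markov's inequality for the fourth moment gives
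$$\mathbb EP\le16(\ell+1)+\sum_{b=1,2,4,\dots,s}\frac{4m^2}b\cdot\frac{256\,(b(1+4\ell)+75b^2)}{m^2}\le(16+1024\cdot157)\,m .$$
Here we used $(\ell+1)(4\ell+1)\le7\cdot2^\ell$. Since $4m^2/s\le2^{17}m$, the expected cost is below $2^{19}m$. Thus (iii) has probability at most $1/16$.

The three probabilities sum to less than $1/4$. Outside these events, there is a heavy $\tau$, and every pool containing it has $|\sum_QX_{\tau'}|\ge3\alpha/4$ and passes. The search therefore evaluates $z\pm\alpha e_{I_\tau}$. By Assumption 1, one of these points has value at most $f(z)-\alpha^2/2$. ∎

Let $\rho_k$ be the last round performed in iteration $k$, and let $W_k=2^{\rho_k}$.

**Lemma 4.** The values $f(x_k)$ decrease, there are at most $5N$ iterations, and $\mathbb E\sum_kW_k\le12N$.

*Proof.* Call an iteration *prompt* if batch $(\rho_k,0)$ fires, *late* if only other batches fire, and *final* if none fires.

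By Lemma 2 and induction, a late iteration decreases $f$ by at least $\eta^2/4$, and a prompt one by at least $W_k\eta^2/4$. There are thus at most $4N+1$ iterations. The prompt iterations contribute at most $4N$ to $\sum_kW_k$, and the final one contributes at most $2N$.

It remains to bound the late iterations. Condition on the past and on $z$, and generate all batches independently in advance. For $j\ge1$, we have $(\vartheta_j-\vartheta_{j-1})/2\ge1/(16j^2)$. The success probability of Search$(z,\ell)$ lies on one side of the midpoint of these two thresholds. In either case, Hoeffding's inequality gives
$$\mathbb P\big((\ell,j)\text{ fires and }(\ell,j-1)\text{ does not}\big)\le\exp\Big(-\frac{2\nu_{j-1}}{256j^4}\Big)=\mathrm e^{-3j}.$$
The event $\{\rho_k\ge\ell\}$ depends only on batches of lower levels. Consequently
$$\mathbb E[W_k\mathbf 1_{\rm late}]\le\sum_\ell2^\ell\,\mathbb P(\rho_k\ge\ell)\sum_{j\ge1}2^j\mathrm e^{-3j}\le2\,\mathbb EW_k\cdot\frac14 .$$
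Summing over iterations gives $\mathbb E\sum_kW_k\le6N+\frac12\mathbb E\sum_kW_k$. ∎

**Cost.** Round $\rho$ uses at most $2^{23}\sum_j\nu_j2^{\rho-j}\le C2^\rho$ evaluations. By Lemma 4, the expected total is at most $CN$.

**Proof of (4).** Let $\ell(z)$ be the smallest crowded level in $\{0,\dots,J\}$, or $J+1$ if there is none. We claim that
$$\Phi_w(z)^2=\sup_{v>0}v\,w\{h_i(z)^2\ge v\}^{1/2}\le2\eta^2+2^{1-\ell(z)}G^2 .\tag{9}$$
Values $v<\eta^2$ contribute at most $\eta^2$. Suppose $2^j\eta^2\le v<2^{j+1}\eta^2$ with $j\ge0$. If $j<\ell(z)$, the contribution is at most $2\eta^2$. Otherwise the weight is at most $4^{1-\ell(z)}$, and it vanishes unless $v\le G^2$. This proves (9).

If $\ell(z)=J+1$, the last term of (9) is at most $9\eta^2$.

If $z$ is regular and $\ell=\ell(z)\le J$, termination requires that round $\ell$ is reached and that batch $(\ell,J-\ell)$ does not fire. These events are independent. By Lemma 3 and Hoeffding's inequality, the second has probability at most $\exp(-\nu_{J-\ell}/8)\le4^{\ell-J}/216$. Hence
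$$2^{1-\ell}G^2\,\mathbb P(\text{final}\mid z)\le\frac{2G^2}{216\cdot4^J}\,\mathbb E[W_k\mid z]\le\frac{\eta^2}{12N}\,\mathbb E[W_k\mid z].$$
By Lemma 4, these terms contribute at most $\eta^2$ over all iterations.

Finally, $\Phi_w\le G$, so irregular points contribute at most $5N\cdot G^2/(45N^2)=\eta^2$. Altogether, $\mathbb E\Phi_w(\hat x)^2\le(2+9+1+1)\eta^2$.

**Proof of (5).** For the stated weights, write $\Phi=\Phi_w(\hat x)$. In the original variables,
$$\frac{\|\nabla f(\hat x)\|_p^p}{\mathcal L_p^{p/2}}=\sum_iw_i|h_i(\hat x)|^p\le\int_0^Gpv^{p-1}\min\{1,\Phi^4/v^4\}\,dv .$$
The integral is at most $\frac4{4-p}\Phi^p$ for $p<4$, at most $\eta^4+4\Phi^4\ln(G/\eta)$ for $p=4$, and at most $\frac p{p-4}\Phi^4G^{p-4}$ for $p>4$. Raise these bounds to the power $2/p$ and apply (4), using Jensen's inequality in the last case. ∎

## C Convex Case

### Proof of Theorem 3

The method is monotone, so convexity gives $f(x_k)-f(x_*)\le R_0\|\nabla f(x_k)\|_p$. Put $r_k=\mathbb E[f(x_k)-f(x_*)]$ and $A=8\mathrm e\Lambda_pR_0^2$. By Lemma 1,
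$$r_{k+1}\le\frac k{k+2}\,r_k+\frac A{(k+2)^2}.$$
In particular, $r_1\le A/4$. If $r_k\le A/(k+1)$, then
$$r_{k+1}\le\frac A{k+2}\Big(\frac k{k+1}+\frac1{k+2}\Big)\le\frac A{k+2}.$$
Hence $r_k\le A/(k+1)$ for all $k\ge1$. ∎

## D Lower Bounds

We reduce function evaluations to linear measurements of a hidden vector, as Peng, Tang and Jia (2026) and Xia and Yuan (2026) do for the Euclidean problem. Masking large entries by Gaussian noise, and accounting for the measurement effort spent on each coordinate, are ideas from adaptive sensing (Arias-Castro, Candès and Davenport 2013; Price and Woodruff 2013).

For $B>0$, define $H$ and $\psi$ by $H(0)=\psi(0)=0$ and
$$H'(r)=\max\{-B,\min\{r,B\}\},\qquad\psi'(r)=\max\{0,\min\{2+2r/B^2,1\}\}.$$
For $a\in\mathbb R^d$, let $Q_a(y)=\sum_iH(y_i)-\langle a,y\rangle$ and $F_a=\psi\circ Q_a$.

**Lemma 5.** The function $F_a$ is convex and $C^1$, and $F_a(0)-\inf F_a\le B^2$. The infimum is attained if $\|a\|_\infty\ne B$. Along $e_i$, the derivative $\nabla_iF_a$ has Lipschitz constant $1+2(1+|a_i|/B)^2$. If $\langle a,y\rangle\le B\|y\|_2$, then $\nabla_iF_a(y)=H'(y_i)-a_i$ for all $i$.

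*Proof.* The function $\psi$ is convex, nondecreasing and at least $-B^2$. If $\|a\|_\infty<B$, then $Q_a$ is coercive. If $\|a\|_\infty>B$, then $Q_a$ reaches the region where $\psi$ is constant. The Lipschitz bound follows from $\nabla_iF_a=\psi'(Q_a)(H'(y_i)-a_i)$.

For $|r|\le B$, we have $H(y_i)\ge ry_i-r^2/2$. For $y\ne0$, take $r=By_i/\|y\|_2$ and sum over $i$ to obtain $\sum_iH(y_i)\ge B\|y\|_2-B^2/2$. This also holds for $y=0$. Under the last hypothesis, it follows that $Q_a(y)\ge-B^2/2$, where $\psi'=1$. ∎

The value $F_a(y)$ is determined by $y$ and the measurement $\langle a,y\rangle$. Fix the random seed of the method. By Gram–Schmidt, any $m\le d$ adaptive measurements can be simulated by measurements $Y_j=\langle a,v_j\rangle$ along adaptively chosen orthonormal vectors $v_1,\dots,v_m$. Every originally measured vector $y$ lies in their span, so
$$\langle a,y\rangle^2\le\|y\|_2^2\,S,\qquad S=\sum_{j\le m}Y_j^2 .\tag{10}$$

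Suppose that $a=b+\xi$, where $\xi$ is a standard Gaussian vector independent of $b$. By rotational invariance, the variables $Z_j=\langle\xi,v_j\rangle$ are independent standard normals, independent of $b$. Thus $Y_j=\langle b,v_j\rangle+Z_j$.

**Lemma 6.** Let the $b_i$ be independent and symmetric, with $\mathbb P(|b_i|=2^\ell)=16^{-\ell}$ for $\ell=1,\dots,\ell_0$, and $b_i=0$ otherwise. Then $\mathbb ES\le100m$.

*Proof.* Realize the $Z_j$ as unit-time increments of a Brownian motion $W$. Put $v(r)=v_j$ for $r\in(j-1,j]$, and reveal the whole path of
$$dX_r=\langle b,v(r)\rangle\,dr+dW_r,\qquad0\le r\le m.$$
This does not change the joint law of $b$ and $(Y_j)$.

Fix $i$, and also reveal $b^{-i}=b-b_ie_i$. Define
$$M_r=\int_0^r\langle v,e_i\rangle\big(dX-\langle b^{-i},v\rangle\,dr'\big),\qquad A_r=\int_0^r\langle v,e_i\rangle^2dr' .$$
Let $\mathbb P_\beta$ be the law given $b_i=\beta$. Under $\mathbb P_0$, the process $M_r$ is a continuous martingale with quadratic variation $A_r$. By Girsanov's formula, the density process of $\mathbb P_\beta$ relative to $\mathbb P_0$ is $\exp(\beta M_r-\beta^2A_r/2)$.

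Write $M=M_m$, $A=A_m$ and $M^*=\sup_r|M_r|$. At the first time $|M_r|$ reaches $1/|\beta|$, the density is at most $\mathrm e$. Hence
$$\mathbb P_\beta(|\beta M|>1)\le\mathrm e\,\mathbb P_0(M^*\ge1/|\beta|).\tag{11}$$

The unconditional law of the revealed data has density $D\ge\mathbb P(b_i=0)\ge1/2$ relative to $\mathbb P_0$. Split the posterior mean of $b_i$ as $\mu'+\mu''$, according to whether $|b_iM|\le1$ or not. Symmetry gives
$$|\mu'|\le\frac1D\sum_{\ell:\,2^\ell|M|\le1}16^{-\ell}\,2^\ell\sinh(2^\ell|M|)\le\frac{|M|}D .$$
Therefore $\mathbb E\mu'^2\le\mathbb E_0[M^2/D]\le2\,\mathbb E_0A$. By Jensen's inequality, (11) and Doob's inequality,
$$\mathbb E\mu''^2\le\mathrm e\sum_\ell4^{-\ell}\,\mathbb P_0(M^*\ge2^{-\ell})\le\tfrac{4\mathrm e}3\,\mathbb E_0(M^*)^2\le15\,\mathbb E_0A .$$
It follows that $\mathbb E(\mu'+\mu'')^2\le34\,\mathbb E_0A\le68\,\mathbb EA$.

The quantities $A$ sum to $m$ over the coordinates $i$. Conditioning on less information can only reduce the second moment, so $\mu=\mathbb E[b\mid Y_1,\dots,Y_m]$ satisfies $\mathbb E\|\mu\|_2^2\le68m$. Finally, by Cauchy–Schwarz,
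$$\mathbb ES=\mathbb E\Big\langle\mu,\sum_jY_jv_j\Big\rangle+\mathbb E\sum_jY_jZ_j\le(\sqrt{68m}+\sqrt m)\sqrt{\mathbb ES}.$$
Since $b$ is bounded, $\mathbb ES$ is finite, and the claim follows. ∎

### Proof of Theorem 4

**The instance.** Let $\ell_0=\max\{1,\lceil\log_2\bar\lambda\rceil\}$, so that $2^{\ell_0}\le2\bar\lambda$ and $\ell_0\le N$. Put $d=\lceil C_1N\bar\lambda^2\rceil$ and $B^2=C_2N$. The absolute constants $C_1$ and $C_2$ are chosen below, in that order. Draw $a=b+\xi\in\mathbb R^d$ with $b$ as in Lemma 6.

For small $c$, we have $\max_iw_i\le1/(2d)$. Greedy filling then partitions the indices into $d$ blocks $\mathcal I_1,\dots,\mathcal I_d$, each of weight at least $1/(2d)$. Set
$$f(x)=\frac\Delta{B^2}F_a(y(x)),\qquad y_j(x)=\frac B{3\sqrt\Delta}\sum_{i\in\mathcal I_j}\sqrt{L_i}\,x_i .$$
If $\|a\|_\infty<B$, Lemma 5 shows that $f$ has a minimizer, satisfies Assumption 1 and has $r_0\le\Delta$. Moreover,
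$$h_i(x)=\frac{\sqrt\Delta}{3B}\,\nabla_jF_a(y(x))\qquad(i\in\mathcal I_j).\tag{12}$$

**Three likely events.** Write $\hat y=y(\hat x)$ and $\hat a_j=H'(\hat y_j)$. After the method stops, also measure $\hat y$ and the vectors
$$u^\ell=\big(\operatorname{sign}(\hat a_j)\,\mathbf 1\{|\hat a_j|\ge2^{\ell-1}\}\big)_{j\le d},\qquad1\le\ell\le\ell_0 .$$
There are at most $3N$ measurements in total. By Lemma 6, $S\le3000N$ with probability at least $0.9$.

Next fix $\ell$, and write $\beta=2^\ell$ and $d_\ell=d\beta^{-4}$. We have $\mathbb P(|a_j|\ge\beta)\ge\beta^{-4}/2$, and $\mathbb P(|a_j|>r)\le Cr^{-4}$ for all $r>0$. For a large absolute constant $C_0$, the sum
$$U_\ell=\sum_j|a_j|\,\mathbf 1\{|a_j|>C_0\beta\}$$
therefore has mean at most $\beta d_\ell/512$ and variance at most $C\beta^2d_\ell$. By Chebyshev's inequality,
$$\#\{j:|a_j|\ge\beta\}\ge d_\ell/4\quad\text{and}\quad U_\ell\le\beta d_\ell/256,\tag{13}$$
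except with probability at most $C/d_\ell$. Since $\sum_\ell1/d_\ell\le32/C_1$, we can choose $C_1>2048\cdot3000$ so that (13) holds for all $\ell$ with probability at least $0.99$.

Finally, $\|b\|_\infty\le2\sqrt N$ and $d\le2C_1N^2$. Choosing $C_2\ge3000$ large enough gives
$$\mathbb P(\|a\|_\infty\ge B)\le4C_1N^2\exp(-C_2N/8)\le0.01 .$$

**Large partial derivatives.** Assume that $S\le3000N$, that (13) holds for all $\ell$, and that $\|a\|_\infty<B$. By (10) and Lemma 5, $\nabla F_a(\hat y)=\hat a-a$. Let
$$\mathcal B=\{j:|\hat a_j-a_j|\ge\beta/4\},\qquad c_0=\frac1{256(C_0+1)},$$
and suppose for contradiction that $|\mathcal B|\le c_0d_\ell$.

By (13), the vector $u^\ell$ has $k\ge d_\ell/8$ nonzero entries. Each such entry outside $\mathcal B$ satisfies $u_j^\ell a_j\ge\beta/4$. Hence
$$\langle a,u^\ell\rangle\ge\frac{\beta k}4-(C_0+1)\beta|\mathcal B|-U_\ell\ge\frac{\beta k}4-\frac{\beta d_\ell}{128}\ge\frac{\beta k}8 .$$
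Now (10) gives
$$S\ge\frac{\beta^2k}{64}\ge\frac d{512\beta^2}\ge\frac{C_1N}{2048}>3000N,$$
a contradiction. Thus $|\mathcal B|>c_0d\beta^{-4}$ at every level.

Given $\lambda\in[1,\bar\lambda]$, choose a level with $\lambda\le\beta\le2\lambda$. The blocks indexed by $\mathcal B$ have total weight at least $c_0/(32\lambda^4)$, and (12) yields (6).

With probability at least $0.88$ over $a$ and the seed, the instance is admissible and (6) holds. Averaging gives one admissible instance for which (6) holds with probability at least $3/4$ over the seed. ∎

### Proof of Theorem 5

Take $d=n$, $m=N+1$, $B^2=20m$ and $\beta=3Bn^{1/p}$. Let $a=\beta e_I+\xi$, where $I$ is uniform and independent of $\xi$. We first consider a method applied to $F_a$, and count its output $\hat y$ as the last measurement.

Let $P_0$ be the law of the measurements when $a=\xi$, and let $P_i$ be their law when $I=i$. Under $P_0$, we have $S\le B^2$ with probability at least $0.95$. The chain rule for relative entropy gives
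$$\frac1n\sum_i\mathrm{KL}(P_0\|P_i)=\frac{\beta^2}{2n}\,\mathbb E_0\sum_{j\le m}\|v_j\|_2^2=90m^2n^{2/p-1}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{45}\,m\,n^{1/p-1/2}<0.07$. Hence $S\le B^2$ with probability at least $0.88$ for our random instance.

With probability at least $0.98$, we also have $|\xi_I|\le B$ and $\|\xi\|_p\le C_pn^{1/p}$. When all these events hold, $\|a\|_\infty>B$, so $F_a$ has a minimizer. By (10) and Lemma 5,
$$|\nabla_IF_a(\hat y)|\ge\beta-2B\ge Bn^{1/p}.$$
The coordinate constants of $F_a$ are at most $5+4a_i^2/B^2$. Their $\ell_{p/2}$-norm is therefore at most
$$5n^{2/p}+4\|a\|_p^2/B^2\le C_p'n^{2/p}.$$

Now set $f(x)=\frac\Delta{B^2}F_a(\gamma x)$ with $\gamma^2=\mathcal LB^2/(C_p'n^{2/p}\Delta)$. This scaling does not depend on $a$, so a method for $f$ is also a method for $F_a$. On the events above, $r_0\le\Delta$, $\mathcal L_p\le\mathcal L$ and
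$$\|\nabla f(\hat x)\|_p\ge\sqrt{\mathcal L\Delta/C_p'} .$$
These events have joint probability at least $0.86$. Averaging over $a$ gives a fixed instance with the stated property. ∎
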